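\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\LW}{\textsc{LWMEFA}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}
\title{Envy-Free Welfare Maximization under Leontief Preferences:\\ An ETH-Tight Bound in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inamdar, Jain and Pandey recently showed that, for $n$ agents with Leontief preferences over indivisible goods, a complete envy-free allocation of maximum welfare can be computed in $2^{\Oh(n^2\log n)}$ time, up to a polynomial factor. We determine how far this bound can be improved. We prove that no algorithm achieves $2^{o(n\log n)}$ unless the Exponential Time Hypothesis fails, even if all numbers are encoded in unary. We match this with a deterministic $2^{\Oh(n\log n)}$ algorithm for all instances, with numbers encoded in binary. The algorithm rests on a fixed-point argument showing that, in some optimal allocation, every good is either distributed almost in proportion to a common permutation of the demands or belongs to a family of goods whose surplus is sparse. We also show that the number of agents cannot be replaced by the number of distinct demand vectors, since the problem is W[1]-hard for that parameter.
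\end{abstract}

\section{Introduction}

Suppose that an operator must divide a cluster among a few teams. Each team runs copies of one task, and a task needs a prescribed number of units of each resource. A team values a bundle by the number of tasks that fit into it, i.e., it has \emph{Leontief preferences}. The operator wants to run as many tasks as possible, subject to two rules: every unit has an owner, and no team prefers the bundle of another team. Under these rules, even a unit that nobody uses can be difficult to place.

\begin{example}\label{ex:intro}
A cluster has four cores and one GPU. Five teams have the following demands per task.
\begin{center}\small
\begin{tabular}{lcc}
\toprule
 & cores & GPUs\\
\midrule
Teams $A_1,A_2,A_3$ & $1$ & $0$\\
Teams $B_1,B_2$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In an envy-free allocation no team holds two cores, since $A_1,A_2,A_3$ would then need six cores between them. Hence exactly one team has no core. No team holds both a core and the GPU, since $B_1$ and $B_2$ would then need a GPU each. So the GPU stays idle, and only the team without a core may own it.
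\end{example}

Inamdar, Jain and Pandey~\cite{IJP} introduced this optimization problem under the name \LW. They proved that it is NP-hard, and that it can be solved in $2^{\Oh(n^2\log n)}\cdot\poly(n,m,\log V)$ time for $n$ agents, $m$ goods and numbers at most $V$~\cite[Thm.~15]{IJP}. The exponent is quadratic because their algorithm guesses, for each ordered pair of agents, a good whose shortage prevents envy. If all agents demand a common good and each demands at least two goods, they avoid this guess, and the dependence on $n$ drops to $2^{\Oh(n\log n)}$, or to $2^{\Oh(n\log\log n)}$ with randomization~\cite[Thm.~20]{IJP}. On the other side, their reduction from \textsc{Set Packing} excludes $2^{o(n)}$ under the Exponential Time Hypothesis (ETH). We know of no better earlier bound in either direction. In this paper, we close the gap.

\paragraph{Our Contribution.} We prove the following results.
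\begin{itemize}[leftmargin=*]
\item \textbf{Lower bound for few agents.} Unless ETH fails, \LW cannot be solved in $2^{o(n\log n)}\cdot\poly(n,m,V)$ time (Thm.~\ref{thm:eth}). Under the randomized version of ETH, the same holds for randomized algorithms, so the $2^{\Oh(n\log\log n)}$ bound of~\cite{IJP} does not extend to all instances. As in Example~\ref{ex:intro}, the reduction uses idle units that only certain agents may own. Placing these units imposes a non-convex constraint on the utilities.

\item \textbf{A matching algorithm.} Every instance of \LW can be solved deterministically in $2^{\Oh(n\log n)}\cdot\poly(n,m,\log V)$ time (Thm.~\ref{thm:alg}). The algorithm also decides whether an envy-free allocation exists. Its main ingredient is a structural result on optimal allocations (Lemma~\ref{lem:structure}). After $2^{\Oh(n\log n)}$ guesses, it lets us describe the roughly $n^2$ relevant entries of an allocation by $4n$ integers, up to an additive error of $n^2$. A dynamic program then handles this error exactly.

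\item \textbf{Hardness for few demand types.} The problem is known to be FPT parameterized by $\tau+K$, where $\tau\le n$ is the number of distinct demand vectors and $K$ is the total number of copies~\cite[Thm.~25]{IJP}. We show that it is W[1]-hard parameterized by $\tau$ alone, even in unary (Thm.~\ref{thm:types}).
\end{itemize}
Both lower bounds concern welfare maximization rather than existence, and both use some agents that demand a single good.

\paragraph{Related Work.}
Ghodsi et al.~\cite{DRF} studied fair cluster sharing under Leontief preferences, and Parkes et al.~\cite{PPS} treated indivisible tasks. Our model is that of Inamdar et al.~\cite{IJP}. We also take from them the notion of a witness, the description of bundles by lower and upper bounds, and the exchange argument of~\cite[Lemma~11]{IJP}, which reappears in Lemma~\ref{lem:core}. For additive utilities, Bredereck et al.~\cite{BKKN} used integer programming to find envy-free and Pareto-efficient allocations when both the agents and the item types are few.

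Our ETH lower bound uses the framework of Lokshtanov et al.~\cite{LMS}. Both of our reductions encode choices by points in convex position, a device known from the parameterized hardness of geometric problems such as norm maximization~\cite{KKW}. The proof of Lemma~\ref{lem:structure} builds on the fixed-point approach to envy-free division of Stromquist~\cite{Stromquist} and Gale~\cite{Gale}. Distributing additional resources without envy, while permuting the bundles, goes back to Alkan et al.~\cite{ADG}, where the resource is money. Our fixed point additionally decides how much of each good is redistributed, which allows us to round it to a complete integral allocation.

\section{Preliminaries}

\paragraph{Problem Instance.}
There are agents $N=[n]$ and goods $G=[m]$. Good $j$ has $q_j\ge1$ identical copies, and agent $i$ has an integer demand $d_{ij}\ge0$ for it. The set $S_i=\{j:d_{ij}>0\}$ is non-empty for every agent $i$. We write $V$ for the largest of the numbers $q_j$ and $d_{ij}$. An \emph{allocation} $\X$ gives each agent $k$ a bundle $\X_k=(x_{kj})_{j\in G}$ of non-negative integers. Allocations are always \emph{complete}, i.e., $\sum_kx_{kj}=q_j$ for all $j$. A bundle \emph{contains} a vector if it is at least as large in every coordinate.

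\paragraph{Leontief Utility, Fairness and Welfare.}
For a real vector $\mathbf z\ge0$, let $\tilde u_i(\mathbf z)=\min_{j\in S_i}z_j/d_{ij}$. The utility of agent $i$ is $u_i(\mathbf z)=\lfloor\tilde u_i(\mathbf z)\rfloor$. An allocation is \emph{envy-free} (EF) if $u_i(\X_i)\ge u_i(\X_k)$ for all $i,k$, and its \emph{welfare} is $\sum_iu_i(\X_i)$. We call an EF allocation \emph{optimal} if no EF allocation has larger welfare. \LW asks for an optimal allocation, or for the answer that no EF allocation exists. The decision version asks whether some EF allocation has welfare at least a given $W$.

\paragraph{Tools.}
In $k\times k$ \textsc{Permutation Clique}, we are given a graph on $[k]\times[k]$ and must decide whether it has a clique with exactly one vertex in every row and in every column.

\begin{proposition}[{\cite[Cor.~2.6]{LMS}}]\label{prop:lms}
Unless ETH fails, $k\times k$ \textsc{Permutation Clique} cannot be solved in $2^{o(k\log k)}$ time.
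\end{proposition}

\begin{proposition}[\cite{Kannan}]\label{prop:ilp}
Given a system of linear inequalities with $p$ variables and encoding length $L$, one can find an integer solution, or decide that there is none, in $p^{\Oh(p)}\cdot\poly(L)$ time.
\end{proposition}

\begin{proposition}[\cite{Kakutani}]\label{prop:kakutani}
Let $\Omega$ be a non-empty compact convex subset of a Euclidean space, and let $\Phi$ assign to every point of $\Omega$ a non-empty convex subset of $\Omega$. If the graph of $\Phi$ is closed, then $\omega\in\Phi(\omega)$ for some $\omega\in\Omega$.
\end{proposition}

\section{Hardness}

Both reductions have a special good $g_0$. A \emph{filler} is an agent that demands one copy of $g_0$ and nothing else. The following lemma generalizes the two arguments of Example~\ref{ex:intro}.

\begin{lemma}\label{lem:gadget}
The following hold in every EF allocation.
\begin{enumerate}[label=(\alph*)]
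\item If $\mu$ agents have the same demand vector $\mathbf d$, and they demand some good that has fewer than $\mu$ copies, then no bundle contains $\mathbf d$.
\item If $n/2$ agents are fillers and $g_0$ has $n-s$ copies, where $s\ge1$, then exactly $s$ bundles have no copy of $g_0$ and all other bundles have exactly one.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), if some bundle contains $\mathbf d$, then by envy-freeness so do the bundles of all $\mu$ agents. This needs at least $\mu$ copies of each good they demand. For (b), if some bundle has two copies of $g_0$, then so does every filler, which needs $n$ copies. Hence every bundle has at most one copy, and completeness gives the claim.
\end{proof}

\subsection{Lower Bound wrt Number of Agents}

We store a digit in the utilities of two agents, as a point on a parabola. The supply of a good imposes a linear inequality on the utilities, and one such inequality can exclude one combination of digits. Linear inequalities cannot keep a point from moving below the parabola. For that purpose we add \emph{tokens}, which stay idle but limit the utility of their owner.

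\begin{theorem}\label{thm:eth}
Unless ETH fails, \LW cannot be solved in $2^{o(n\log n)}\cdot\poly(n,m,V)$ time. This holds even if $m$ and $V$ are polynomial in $n$, and all agents that demand only one good are identical.
\end{theorem}

\begin{proof}
Consider an instance of $k\times k$ \textsc{Permutation Clique}. We may assume that $k=b^2$ for an integer $b\ge2$. Indeed, we can add rows and columns up to the next square, make the new diagonal vertices adjacent to each other and to all old vertices, and leave the other new vertices isolated.

Write each column as a pair of digits from $[b]$. The column chosen in a row is then given by two \emph{variables}, so there are $s=2k$ variables in total. Consider two vertices in different rows that are non-adjacent or lie in the same column. Their \emph{conflict} is the set $F$ of the four pairs (variable, digit) that select these two vertices. An assignment $\varphi:[s]\to[b]$ is \emph{valid} if every conflict has a pair $(v,c)$ with $\varphi(v)\ne c$. Valid assignments correspond exactly to the desired cliques. As such a clique uses every column once, a valid assignment is \emph{balanced}: it uses every digit exactly $2b$ times.

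Let $B=5sb^2$, and for $c\in[b]$ define
\[
\alpha(c)=2B+4bc,\qquad \beta(c)=b^2-c^2,\qquad Q(c)=c\,\alpha(c)+2b\,\beta(c).
\]
Expanding these terms shows that, for all $c,\gamma\in[b]$,
\begin{equation}\label{eq:parabola}
Q(c)-c\,\alpha(\gamma)-2b\,\beta(\gamma)=2b(c-\gamma)^2 .
\end{equation}
For every variable $v$, we create a \emph{host} $a_v$ and a \emph{partner} $a'_v$. Besides $g_0$, there are the following goods. Demands that we do not mention are $0$.
\begin{itemize}[leftmargin=*]
\item Every host has a \emph{private good} with $\alpha(b)$ copies, and every partner has one with $b^2$ copies. Each of these agents demands one copy of its private good.
\item The good $g_*$ has $q_*=2b\sum_{c\in[b]}\alpha(c)$ copies. Every host demands one.
\item For every variable $v$ and digit $c$, a \emph{check good} has $Q(c)$ copies. Agent $a_v$ demands $c$ of them and $a'_v$ demands $2b$.
\item For every conflict $F$, a \emph{conflict good} has $\bigl(\sum_{(v,c)\in F}Q(c)\bigr)-1$ copies. For each $(v,c)\in F$, agent $a_v$ demands $c$ of them and $a'_v$ demands $2b$.
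\item For every digit $c$, the good $e_c$ has $2b$ copies, which we call \emph{tokens}. There are $s$ tokens in total.
\end{itemize}
Next, we create four kinds of \emph{guards}.
\begin{enumerate}[label=(G\arabic*)]
\item For every $c$, there are $2b+1$ guards that demand one copy of $g_0$ and one of $e_c$.
\item One guard demands one copy of $g_0$ and $B$ copies of $g_*$.
\item For all $c\le c'$, one guard demands $B$ copies of $g_*$, one of $e_c$ and one of $e_{c'}$ (two of $e_c$ if $c=c'$).
\item For every $c$, one guard demands $\alpha(c)+1$ copies of $g_*$ and one of $e_c$.
\end{enumerate}
Finally, we add as many fillers as there are other agents, and let $g_0$ have $n-s$ copies. The target welfare is
\[
W=2b\sum_{c\in[b]}\bigl(\alpha(c)+\beta(c)\bigr)+n/2 .
\]
We have $n=\Theta(k)$, $m=\Oh(k^4)$ and $V=\Oh(k^3)$, and only the fillers demand a single good. By Proposition~\ref{prop:lms}, it suffices to show that a valid assignment exists if and only if some EF allocation has welfare at least $W$.

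In the forward direction, let $\varphi$ be valid. Give $a_v$ exactly $\alpha(\varphi(v))$ times its demand vector, together with one token of $e_{\varphi(v)}$. Give $a'_v$ exactly $\beta(\varphi(v))$ times its demand vector. By~\eqref{eq:parabola} and validity, there are enough copies of the check and conflict goods. Since $\varphi$ is balanced, the tokens and $g_*$ are used up exactly. Give the rest of each private good to its agent, and the rest of the check and conflict goods to a filler. Every agent other than the hosts receives one copy of $g_0$. This allocation has welfare at least $W$.

Hosts and partners value all other bundles at $0$, because of the private goods. Every filler has utility $1$ and values no bundle higher. No bundle contains the demand vector of a guard: only hosts hold tokens or copies of $g_*$, and a host has no copy of $g_0$, a single token of some $e_c$, and exactly $\alpha(c)$ copies of $g_*$. Hence the allocation is EF.

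In the reverse direction, consider an EF allocation of welfare at least $W$. Let $x_v$ and $y_v$ be the utilities of $a_v$ and $a'_v$. The private goods give $x_v\le2B+4b^2$ and $y_v\le b^2$. By Lemma~\ref{lem:gadget}, the guards (G1) have utility $0$ and every filler has utility at most $1$. Let $z$ be the total utility of the other guards. Each of them demands at least $B$ copies of $g_*$, and $W\ge q_*+n/2$. Therefore
\[
\sum_vx_v+Bz\le q_*\qquad\text{and}\qquad \sum_vx_v+z\ge q_*-sb^2 .
\]
Thus $(B-1)z\le sb^2$, which forces $z=0$. All guards now have utility $0$, so by envy-freeness no bundle contains the demand vector of a guard. Moreover, $q_*\ge2sB$ gives
\[
x_v\ge2sB-sb^2-(s-1)(2B+4b^2)\ge2B-5sb^2=B ,
\]
so every host holds at least $B$ copies of $g_*$.

By (G2), none of the $s$ hosts holds $g_0$. By Lemma~\ref{lem:gadget}(b), every other agent does. By (G1), all $s$ tokens therefore belong to hosts, and by (G3), each host has exactly one. Let $\varphi(v)$ be the digit of the token of $a_v$. Then $\varphi$ is balanced.

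By (G4), the number $\delta_v=\alpha(\varphi(v))-x_v$ is non-negative. For $c=\varphi(v)$, the check good of $(v,c)$ gives $cx_v+2by_v\le Q(c)$, and hence
\[
y_v\le\beta(c)+\frac{c\,\delta_v}{2b}\le\beta(c)+\frac{\delta_v}2 .
\]
As $\varphi$ is balanced, the welfare is at most $W-\sum_v\delta_v/2$. It is also at least $W$, so $x_v=\alpha(\varphi(v))$ and $y_v=\beta(\varphi(v))$ for all $v$. If $\varphi$ agreed with all four pairs of a conflict $F$, these utilities would need $\sum_{(v,c)\in F}Q(c)$ copies of its conflict good, one more than there are. Hence $\varphi$ is valid.
\end{proof}

This reduction and those behind Proposition~\ref{prop:lms} are deterministic. After the usual error reduction, the theorem therefore also holds for bounded-error randomized algorithms, provided that ETH holds for such algorithms.

\subsection{Few Demand Types}

The reduction above needs different guards for different digits. With few demand types, we obtain non-convexity from a product instead: $y$ bundles that can each hold $x$ tokens can hold $xy$ tokens together. We reduce from \textsc{Multicolored Clique}, which asks for a clique with one vertex from each of $k$ given colour classes, and is W[1]-hard parameterized by $k$~\cite{Cygan}.

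\begin{theorem}\label{thm:types}
\LW is W[1]-hard parameterized by the number $\tau$ of distinct demand vectors, even if all numbers are encoded in unary.
\end{theorem}

\begin{proof}
Let $k\ge2$. By adding isolated vertices, we may assume that the vertices of every colour are labelled $0,\ldots,b$, where $b\ge1$. Consider the following system, with non-negative integer variables $x_v,y_v,z_v$ for every colour $v$.
\begin{align}
&x_v\le b,\quad y_v\le b,\quad z_v\le b^2, \label{s:box}\\
&2\gamma(x_v+y_v)+4z_v\le4b^2+\gamma^2\qquad\text{for every odd }\gamma\in[2b], \label{s:equal}\\
&c(x_v+y_v)+z_v+c'(x_{v'}+y_{v'})+z_{v'}\le2b^2+c^2+c'^2-1, \label{s:edge}\\
&x_vy_v+z_v\ge b^2. \label{s:prod}
\end{align}
Here \eqref{s:edge} is imposed whenever $v\ne v'$ and vertex $c$ of colour $v$ is not adjacent to vertex $c'$ of colour $v'$.

A clique with labels $c_v$ gives the solution $x_v=y_v=c_v$, $z_v=b^2-c_v^2$. Indeed, \eqref{s:equal} becomes $(\gamma-2c_v)^2\ge0$, and \eqref{s:edge} becomes $(c-c_v)^2+(c'-c_{v'})^2\ge1$. Conversely, in any solution, \eqref{s:equal} and \eqref{s:prod} give $(\gamma-2x_v)(\gamma-2y_v)\ge0$ for all odd $\gamma\in[2b]$. Hence $x_v=y_v$ and $z_v\ge b^2-x_v^2$. By \eqref{s:edge}, the labels $x_v$ then form a clique.

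We now express the system as an instance of \LW. For each of the $3k$ variables $p$, we create an agent $a_p$ and some \emph{hosts of $p$}. Each $x_v$ has $b$ hosts, and each $y_v$ and $z_v$ has one, so there are $\eta=k(b+2)$ hosts. Let $\Lambda=b^2+1$. For every colour $v$, the good $e_v$ has $2\Lambda+b^2$ copies, and the good $e'_v$ has $\Lambda+b$ copies. These copies are the \emph{tokens}. The agents of $x_v$ and $z_v$ demand one copy of $e_v$, and the agent of $y_v$ demands one copy of $e'_v$.

Let $R$ be the total number of tokens plus one, let $A$ be the largest coefficient of a variable in \eqref{s:box}--\eqref{s:edge}, and let $T=R+\eta b^2+AR^2$. We add the following goods.
\begin{itemize}[leftmargin=*]
\item Every variable $p$ has a \emph{marker good}, with $T$ copies per host of $p$ and $b^2$ further copies. Agent $a_p$ and each host of $p$ demand one copy.
\item Every inequality $\sum_p\kappa_p\,p\le\kappa$ in \eqref{s:box}--\eqref{s:edge} has a \emph{check good} with $R\kappa+\eta T$ copies. Agent $a_p$ demands $R\kappa_p$ copies, and every host demands one.
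\end{itemize}
Let $\mu$ be one more than the total number of copies created so far. For each of the following vectors, we add $\mu$ guards that have it as their demand vector.
\begin{enumerate}[label=(P\arabic*)]
\item One copy of $g_0$, together with either one token or $R$ copies of one marker good.
\item Two tokens of different goods, or $\Lambda+1$ tokens of the same good.
\item $R$ copies of the marker good of $p$, together with one token of a good that $a_p$ does not demand. For $p=x_v$ and the good $e'_v$, we use two tokens instead of one.
\end{enumerate}
We add as many fillers as there are other agents, let $g_0$ have $n-\eta-3k$ copies, and set $W=\eta T+n/2$. The instance has polynomial size in unary, and $\tau=\Oh(k^2)$.

In the forward direction, take the solution given by a clique with labels $c_v$, and let $t_p$ be the value of variable $p$. Every host receives $T$ times its demand vector. Agent $a_p$ receives $t_p$ times its demand vector, and further tokens of the good it demands until it has $\Lambda$ of them. Among the hosts of $x_v$, exactly $c_v$ receive $c_v$ copies of $e_v$ each, and the other $b-c_v$ receive one copy of $e'_v$ each. The host of $z_v$ receives $b^2-c_v^2$ copies of $e_v$, and the host of $y_v$ receives $c_v$ copies of $e'_v$. This uses all tokens. Every guard and filler receives one copy of $g_0$, and one filler takes all remaining copies. The welfare is at least $W$.

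Any agent other than a host of $p$ holds at most $b^2<R$ copies of the marker good of $p$. It follows that no bundle contains a vector of (P1)--(P3), so no guard envies. The fillers do not envy either. A host does not envy, as no bundle has more than $T$ copies of its marker good. Finally, every other bundle with the marker good of $p$ has at most $t_p$ of the tokens that $a_p$ demands, so $a_p$ does not envy.

In the reverse direction, consider an EF allocation of welfare at least $W$, and give every variable $p$ the utility $t_p$ of $a_p$ as its value. By Lemma~\ref{lem:gadget}, no bundle contains a vector of (P1)--(P3), and every filler has utility at most $1$. Every $a_p$ demands a token, so $\sum_pt_p<R$. Thus the total utility of the hosts exceeds $\eta T-R$. Each check good now gives $R\sum_p\kappa_pt_p<R\kappa+R$, so \eqref{s:box}--\eqref{s:edge} hold. It remains to prove \eqref{s:prod}.

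The hosts of one variable are identical and hence have equal utility, which is at most $T+b^2$ because of their marker good. Every host therefore has utility at least $T-R-\eta b^2=AR^2$. So a host of $p$ has enough marker and check goods for $R$ tasks of $a_p$. As $a_p$ does not envy it, this host holds at most $t_p$ of the tokens that $a_p$ demands. Together with (P3) and \eqref{s:box}, this shows that all hosts together hold at most $2b^2$ copies of $e_v$ and at most $2b$ copies of $e'_v$. The other agents thus hold more than $\Lambda$ copies of $e_v$ and at least one copy of $e'_v$.

By (P1), no host holds $g_0$. By Lemma~\ref{lem:gadget}(b), exactly $3k$ other agents lack $g_0$, and by (P1) they are the only other agents that can hold tokens. By (P2), each $e_v$ occupies at least two of them, each $e'_v$ occupies at least one, and none holds tokens of two goods. These numbers are therefore exact. Consequently, the hosts hold at least $b^2$ copies of $e_v$ and at least $b$ copies of $e'_v$.

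The host of $y_v$ holds at most $y_v$ copies of $e'_v$. By (P3), at least $b-y_v$ hosts of $x_v$ hold a copy of $e'_v$, so by (P2) at most $y_v$ of them hold copies of $e_v$. Each of these holds at most $x_v$ copies. The only other host that can hold $e_v$ is that of $z_v$, which holds at most $z_v$ copies. Hence $b^2\le x_vy_v+z_v$.
\end{proof}

\section{An ETH-Tight Algorithm wrt Number of Agents}

We now match Theorem~\ref{thm:eth}. We assume $n\ge2$, since a single agent simply receives everything. A \emph{pair} $i\to k$ is an ordered pair of distinct agents. For target utilities $\bt=(t_1,\ldots,t_n)$, we write
\[
L_{kj}=t_kd_{kj}\quad(j\in G),\qquad h_{ij}=(t_i+1)d_{ij}-1\quad(j\in S_i).
\]
Then $u_i(\X_k)\le t_i$ if and only if $x_{kj}\le h_{ij}$ for some $j\in S_i$. Following~\cite{IJP}, we call such a good a \emph{witness} for $i\to k$. If $\X$ has utilities $\bt$, we call $(k,j)$ a \emph{surplus position} if $x_{kj}>L_{kj}$.

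\subsection{The Structure of Optimal Allocations}

If only $\Oh(n)$ surplus positions mattered, we could guess them. We therefore try to collect the surplus of all goods, arrange it on a line, and give every agent one interval. This may fail for some goods, because the agents would then claim more of them than there is. The next lemma shows that these goods have a short description too, and that one permutation serves all of them.

\begin{lemma}\label{lem:structure}
If an EF allocation exists, then there are an optimal allocation $\X^\star$, a set $P\subseteq G$, a permutation $\pi$ of $N$ and real numbers $a_1,\ldots,a_n\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item $|x^\star_{kj}-a_kd_{\pi(k)j}|\le n$ for all $k\in N$ and $j\in P$, and
\item for every $G'\subseteq G\setminus P$, at most $|G'|+n-1$ surplus positions belong to goods of $G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
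Let $\X$ be an optimal allocation with utilities $\bt$, and let $r_j=q_j-\sum_kL_{kj}$. We define a continuous family of fractional bundles, select one member by a fixed-point argument, and round it.

\emph{The family.} Let $\Delta$ be the set of probability vectors in $\mathbb R^n$. For $\lambda\in\Delta$, cut $[0,m]$ into consecutive intervals $I_1,\ldots,I_n$ of lengths $m\lambda_1,\ldots,m\lambda_n$. Let $f_{kj}$ be the length of $I_k\cap[j-1,j]$, so that $\sum_kf_{kj}=1$. For $\mathbf s\in[0,2]^m$, let $s_j^-=\min\{s_j,1\}$ and $s_j^+=\max\{s_j-1,0\}$. Define bundles $\Z_1,\ldots,\Z_n$ by
\[
z_{kj}=x_{kj}-s_j^+(x_{kj}-L_{kj})+f_{kj}\,(ns_j^-+s_j^+r_j).
\]
As $s_j$ grows from $0$ to $1$, we hand out $n$ fictitious copies of good $j$, which will pay for rounding. As it grows from $1$ to $2$, we redistribute the surplus of $j$. The bundles depend continuously on $(\lambda,\mathbf s)$ and have the following properties.
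\begin{enumerate}[label=(Z\arabic*)]
\item $z_{kj}\ge L_{kj}$ for all $k,j$. If $\lambda_k=0$, then $\Z_k\le\X_k$.
\item $\sum_kz_{kj}=q_j+ns_j^-$ and $\sum_k\lfloor z_{kj}\rfloor\ge q_j$ for all $j$.
\end{enumerate}
For the last inequality, note that $z_{kj}\ge x_{kj}$ if $s_j\le1$. Otherwise the sum before rounding is $q_j+n$, and rounding loses less than $n$.

For every agent $i$, let $M_i=\max_k\tilde u_i(\Z_k)$, which is at least $t_i$ by (Z1). Since $\X$ is EF, we can fix a constant $\theta_i$ with
\[
t_i\le\max_k\tilde u_i(\X_k)<\theta_i<t_i+1 .
\]
Let $\psi_i$ be the continuous function on $[t_i,\infty)$ that equals $t_i$ on $[t_i,\theta_i]$, is affine on $[\theta_i,t_i+1]$, and is the identity on $[t_i+1,\infty)$. Then $\lfloor M\rfloor\le\psi_i(M)\le M$ for all $M\ge t_i$. The total \emph{claim} on good $j$ is $D_j=\sum_i\psi_i(M_i)\,d_{ij}$. It is continuous in $(\lambda,\mathbf s)$.

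We say that agent $i$ \emph{accepts} $k$ if either $\tilde u_i(\Z_k)=M_i\ge\theta_i$, or $k=i$ and $M_i\le\theta_i$. Every agent accepts some index, and the set of points $(\lambda,\mathbf s)$ at which $i$ accepts $k$ is closed. If $i$ accepts $k$, then
\begin{equation}\label{eq:accept}
\lfloor M_i\rfloor\le\psi_i(M_i)\le\tilde u_i(\Z_k).
\end{equation}
In the second case of the definition, this follows from $\psi_i(M_i)=t_i$ and (Z1).

\emph{The fixed point.} Let $\Omega=\Delta\times[0,2]^m\times\Delta^n$. A point $(\lambda,\mathbf s,\mathbf p)\in\Omega$ includes a probability vector $(p_{ik})_{k\in N}$ for every agent $i$. We call $\sum_ip_{ik}$ the \emph{load} of $k$. Let $\Phi(\lambda,\mathbf s,\mathbf p)$ consist of all $(\lambda',\mathbf s',\mathbf p')\in\Omega$ such that
\begin{itemize}
\item $\lambda'_k>0$ only if $k$ has minimum load,
\item $s'_j$ maximizes $s'_j(q_j-D_j)$ over $[0,2]$, for every good $j$, and
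\item $p'_{ik}>0$ only if $i$ accepts $k$.
\end{itemize}
Here loads, claims and acceptance are evaluated at $(\lambda,\mathbf s,\mathbf p)$. The values of $\Phi$ are non-empty and convex. Its graph is closed, since loads and claims are continuous and acceptance is a closed condition. By Proposition~\ref{prop:kakutani}, there is a fixed point, which we consider from now on.

The loads sum to $n$. If $\lambda_k>0$, then the load of $k$ is minimum and hence at most $1$. If $\lambda_k=0$, then (Z1) gives $\tilde u_i(\Z_k)<\theta_i$ for every $i$. Only agent $k$ can then accept $k$, and again the load is at most $1$. So every load equals $1$, and $\mathbf p$ is doubly stochastic. By the Birkhoff--von Neumann theorem, there is a permutation $\pi$ such that $\pi(k)$ accepts $k$ for every $k$. Let $a_k=\psi_{\pi(k)}(M_{\pi(k)})$. By \eqref{eq:accept},
\begin{equation}\label{eq:claims}
a_kd_{\pi(k)j}\le z_{kj}\quad\text{for all }k,j,\qquad\text{and}\qquad\sum_ka_kd_{\pi(k)j}=D_j .
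\end{equation}
If $D_j>q_j$, then $s_j=0$ and $\sum_kz_{kj}=q_j$, contradicting \eqref{eq:claims}. Hence $D_j\le q_j$ for all $j$. Let $P=\{j:D_j=q_j\}$. Every good $j\notin P$ has $D_j<q_j$ and thus $s_j=2$.

\emph{Rounding.} Let $t'_i=\lfloor M_i\rfloor\ge t_i$. We first show that $\bt'=\bt$. By \eqref{eq:accept}, \eqref{eq:claims} and (Z2), we have
\[
t'_{\pi(k)}d_{\pi(k)j}\le\lfloor z_{kj}\rfloor
\qquad\text{and}\qquad
\sum_kt'_{\pi(k)}d_{\pi(k)j}\le D_j\le q_j\le\sum_k\lfloor z_{kj}\rfloor .
\]
So there is an allocation in which agent $\pi(k)$ receives between $t'_{\pi(k)}d_{\pi(k)j}$ and $\lfloor z_{kj}\rfloor$ copies of every good $j$. In it, every agent $i$ has utility at least $t'_i$ and values no bundle above $\lfloor M_i\rfloor=t'_i$. This allocation is EF, so the optimality of $\X$ gives $\bt'=\bt$.

By (Z1) and (Z2), there is also an allocation $\X^\star$ with $L_{kj}\le x^\star_{kj}\le\lfloor z_{kj}\rfloor$ for all $k,j$. It satisfies $u_i(\X^\star_k)\le\lfloor M_i\rfloor=t_i\le u_i(\X^\star_i)$ for all $i,k$. Hence it has utilities $\bt$ and is optimal.

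To prove (i), let $j\in P$. The vectors $(x^\star_{kj})_k$ and $(a_kd_{\pi(k)j})_k$ both sum to $q_j$. Both are bounded above by $(z_{kj})_k$, whose sum is at most $q_j+n$. So their $k$-th entries both lie in $[z_{kj}-n,z_{kj}]$.

To prove (ii), let $j\notin P$. As $s_j=2$, we have $z_{kj}=L_{kj}$ whenever $f_{kj}=0$. So $(k,j)$ is a surplus position only if $f_{kj}>0$. The $n-1$ cuts divide the unit intervals of the goods of $G'$ into at most $|G'|+n-1$ pieces, which gives the bound.
\end{proof}

Our algorithm never computes this fixed point and needs only its existence. Next, we restrict attention to fewer than $n$ goods. For every agent $i\ne1$, let $\Gamma_i$ consist of the $\min\{n,|S_i|\}$ goods of $S_i$ with the smallest ratios $d_{1j}/d_{ij}$, with ties broken by index. Let $\Gamma=\bigcup_{i\ne1}\Gamma_i$, so that $|\Gamma|\le n^2$.

\begin{lemma}\label{lem:core}
If an EF allocation exists, then there are an optimal allocation $\X$, sets $P\subseteq C\subseteq\Gamma$ with $|C|<n$, a permutation $\pi$ and real numbers $a_k\ge0$ such that
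\begin{enumerate}[label=(\roman*)]
\item $|x_{kj}-a_kd_{\pi(k)j}|\le n$ for all $k\in N$ and $j\in P$,
\item at most $2n$ surplus positions belong to goods of $C\setminus P$, and
\item every pair $i\to1$ has a witness in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the allocation, permutation and numbers of Lemma~\ref{lem:structure}. Let $P_0$ be the set given there, let $\bt$ be the utilities, and fix a witness $w_{ik}$ for every pair.

Suppose that $w=w_{i1}\notin\Gamma_i$. Then $|\Gamma_i|=n$. From $L_{1w}\le h_{iw}$ we get $t_1d_{1w}/d_{iw}<t_i+1$, and hence $L_{1j}\le h_{ij}$ for all $j\in\Gamma_i$. Choose $j\in\Gamma_i$ different from all $n-1$ witnesses $w_{i'2}$. \emph{Move} good $j$: leave $L_{kj}$ copies with every agent $k\ne2$, and give the rest to agent $2$. Then set $w_{i1}=j$. All fixed witnesses are still witnesses, because only the bundle of agent $2$ grows, and it does not grow in any good $w_{i'2}$. Every agent keeps at least its utility, so the allocation is EF. By optimality, its utilities are still $\bt$.

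Do this for every such $i$, and let $C=\{w_{i1}:i\ne1\}$. Let $P$ consist of the goods of $C\cap P_0$ that were never moved. Then (i) and (iii) hold. A moved good has at most one surplus position. By Lemma~\ref{lem:structure}(ii), the goods of $C\setminus P$ therefore have at most $|C|+n-1\le2n$ surplus positions.
\end{proof}

\subsection{The Algorithm}

The algorithm has three steps. It first guesses the discrete data of Lemma~\ref{lem:core}, which leaves at most $4n$ unknown integers. It then divides the space of these integers into regions, and decides once per region whether the surplus can be placed. Finally, it maximizes the welfare over every region in which this is possible.

\paragraph{Step 1: Guessing the shape of the allocation.}
A \emph{guess} consists of sets $P\subseteq C\subseteq\Gamma$ with $|C|<n$, a permutation $\pi$ of $N$, and a set $E\subseteq N\times(C\setminus P)$ with $|E|\le2n$. There are at most $(n^2+1)^n\cdot2^n\cdot n!\cdot(n^2+1)^{2n}=2^{\Oh(n\log n)}$ guesses, and we try all of them.

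For a fixed guess, the unknown is a vector $\y=(\bt,\boldsymbol\alpha,\boldsymbol\xi)\in\mathbb Z^n\times\mathbb Z^n\times\mathbb Z^E$. For $j\in C$ and $k\ne1$, we define the \emph{estimates}
\[
c_{kj}=\begin{cases}
\alpha_kd_{\pi(k)j}/V&\text{if }j\in P,\\
\xi_{kj}&\text{if }(k,j)\in E,\\
L_{kj}&\text{otherwise,}
\end{cases}
\qquad\qquad c_{1j}=q_j-\sum_{k\ne1}c_{kj}.
\]
For $j\in C$, let $h_{0j}=q_j$ and $N_j=\{0\}\cup\{i\in N:j\in S_i\}$. The quantities $L_{kj}$, $h_{ij}$ and $c_{kj}$ are affine functions of $\y$.

A \emph{cap map} $\sigma$ selects an index $\sigma_{kj}\in N_j$ for all $k\in N$ and $j\in C$. It bounds the number of copies of $j$ in the bundle of $k$ by $U_{kj}=h_{\sigma_{kj}j}$. For every pair $i\to k$ with $k\ne1$ and $S_i\not\subseteq C$, fix a good $\rho_{ik}\in S_i\setminus C$ that minimizes $d_{kj}/d_{ij}$. We call $(\y,\sigma)$ \emph{feasible} if
\begin{enumerate}[label=(F\arabic*)]
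\item $\bt\ge0$, and $\sum_kL_{kj}\le q_j$ for all $j\in G$;
\item $U_{kj}\ge L_{kj}$ and $U_{kj}\ge c_{kj}-n^2$ for all $k\in N$ and $j\in C$;
\item for every pair $i\to k$, either $U_{kj}\le h_{ij}$ for some $j\in S_i\cap C$, or $\rho=\rho_{ik}$ is defined and $L_{k\rho}\le h_{i\rho}$; and
\item $\sum_kU_{kj}\ge q_j$ for all $j\in C$.
\end{enumerate}

\begin{lemma}\label{lem:feasible}
From a feasible $(\y,\sigma)$, one can compute in polynomial time an EF allocation of welfare at least $\sum_it_i$. Conversely, if an EF allocation exists, then some guess has a feasible $(\y,\sigma)$ for which $\sum_it_i$ is the optimal welfare.
\end{lemma}

\begin{proof}
Let $(\y,\sigma)$ be feasible. By (F1), (F2) and (F4), we can greedily distribute each $j\in C$ so that $L_{kj}\le x_{kj}\le U_{kj}$ for all $k$. For $j\notin C$, give $L_{kj}$ copies to every agent $k\ne1$ and the rest to agent $1$. Every agent $i$ has utility at least $t_i$, and by (F3) every pair has a witness. So the allocation is EF.

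For the converse, take $\X,C,P,\pi$ and $a_k$ from Lemma~\ref{lem:core}. Let $\bt$ be the utilities of $\X$, and let $E$ be the set of surplus positions of the goods of $C\setminus P$. Set $\alpha_k=\lfloor Va_k\rfloor$ and $\xi_{kj}=x_{kj}$. For $j\in C$ and $k\ne1$, we have $|x_{kj}-c_{kj}|\le n+1\le n^2$. Both $(x_{kj})_k$ and $(c_{kj})_k$ sum to $q_j$, so $|x_{1j}-c_{1j}|\le(n-1)(n+1)\le n^2$ as well.

Choose $\sigma_{kj}$ so that $U_{kj}$ is the smallest of the numbers $h_{ij}$, $i\in N_j$, that is at least $x_{kj}$. Such a number exists because $h_{0j}=q_j$. Since $L_{kj}\le x_{kj}\le U_{kj}$, conditions (F1), (F2) and (F4) hold. For (F3), consider a pair $i\to k$. If it has a witness $j\in C$, then $U_{kj}\le h_{ij}$ by the choice of $\sigma_{kj}$. Otherwise $k\ne1$ by Lemma~\ref{lem:core}(iii), and a witness $j\notin C$ satisfies $t_kd_{kj}/d_{ij}<t_i+1$. The same inequality then holds for $\rho=\rho_{ik}$, which means that $L_{k\rho}\le h_{i\rho}$.
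\end{proof}

\paragraph{Step 2: Finding the caps by dynamic programming.}
For a fixed guess, the \emph{tests} are the following linear inequalities in $\y$:
\[
L_{kj}\le h_{ij},\qquad h_{i'j}\le h_{ij},\qquad n(h_{ij}-c_{kj})\ge\ell,
\]
for all $k\in N$, $j\in C$, $i,i'\in N_j$ and integers $\ell\in[-n^3,n^4]$, together with $L_{k\rho}\le h_{i\rho}$ whenever $\rho=\rho_{ik}$ is defined. There are $H=\Oh(n^7)$ tests. After multiplication by $V$, each has the form $f(\y)\ge0$, where $f$ is affine with integer coefficients. An integer vector fails this test exactly when $f(\y)\le-1$.

A \emph{profile} chooses $f\ge0$ or $f\le-1$ for every test, such that the chosen inequalities have a common real solution. Every integer vector $\y$ has exactly one profile. Solutions of different profiles lie in different cells of the arrangement of the hyperplanes $f=-1/2$. Since $H$ hyperplanes divide $\mathbb R^p$ into at most $\sum_{r\le p}\binom Hr\le(H+1)^p$ cells~\cite[Sec.~6.1]{Matousek}, there are at most $(H+1)^{4n}=2^{\Oh(n\log n)}$ profiles. We list them by adding one test at a time and discarding unsolvable systems by linear programming. The same bound applies at every stage.

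\begin{lemma}\label{lem:dp}
Fix a guess and a profile. The cap maps that satisfy (F2)--(F4) are the same for all integer vectors $\y$ with this profile. If there is such a vector, then from the guess and the profile alone we can find one of these cap maps, or decide that there is none, in $2^{\Oh(n\log n)}$ time.
\end{lemma}

\begin{proof}
Conditions (F2) and (F3) split into separate conditions on the \emph{rows} $(\sigma_{kj})_{j\in C}$, one for each $k$. These conditions are Boolean combinations of tests; the second inequality of (F2) is the test with $\ell=-n^3$. The profile therefore determines which rows are \emph{admissible} for $k$, i.e., satisfy them.

For an admissible row, the profile also determines the integers
\[
e_{kj}=\min\bigl\{\lfloor n(U_{kj}-c_{kj})\rfloor,\ n^4\bigr\}\in[-n^3,n^4],
\]
since $e_{kj}$ is the largest $\ell$ whose test holds. We claim that, if all rows are admissible, then for every $j\in C$,
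\begin{equation}\label{eq:score}
\sum_kU_{kj}\ge q_j\quad\Longleftrightarrow\quad\sum_ke_{kj}>-n .
\end{equation}
Recall that $\sum_kc_{kj}=q_j$. If the right side holds, then $n(\sum_kU_{kj}-q_j)\ge\sum_ke_{kj}>-n$, and the left side follows by integrality. Now suppose that the left side holds. If some $e_{kj}$ equals $n^4$, then $\sum_ke_{kj}\ge n^4-(n-1)n^3>0$. Otherwise $e_{kj}>n(U_{kj}-c_{kj})-1$ for all $k$, and summing over $k$ gives the right side. This proves \eqref{eq:score}, and with it the first statement.

It remains to choose one admissible row for every agent so that the right side of \eqref{eq:score} holds for all $j\in C$. Let $\mathcal T_0=\{\mathbf0\}\subseteq\mathbb Z^C$. For $k=1,\ldots,n$, let $\mathcal T_k$ contain all sums of a vector of $\mathcal T_{k-1}$ and the vector $(e_{kj})_{j\in C}$ of a row that is admissible for $k$. A suitable cap map exists if and only if some vector of $\mathcal T_n$ has all entries larger than $-n$, and we recover it by backtracking. All entries lie in $[-n^4,n^5]$ and $|C|<n$, so $|\mathcal T_k|\le(n^5+n^4+1)^n$. Each agent has at most $(n+1)^n$ rows, which gives the time bound.
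\end{proof}

\paragraph{Step 3: Computing the utilities by solving an ILP.}
We run the dynamic program for every guess and every profile. Whenever it returns a cap map $\sigma$, we maximize $\sum_it_i$ over the integer vectors $\y$ that satisfy (F1) and the inequalities of the profile. If there is no such vector, we discard the profile. Otherwise $(\y,\sigma)$ is feasible by Lemma~\ref{lem:dp}, and Lemma~\ref{lem:feasible} turns it into an EF allocation. We return the best allocation found. If none is found, we report that no EF allocation exists.

\begin{theorem}\label{thm:alg}
\LW can be solved deterministically in $2^{\Oh(n\log n)}\cdot\poly(n,m,\log V)$ time.
\end{theorem}

\begin{proof}
Every allocation that the algorithm finds is EF. Suppose that an EF allocation exists, and take the guess and the feasible $(\y,\sigma)$ from the second part of Lemma~\ref{lem:feasible}. By Lemma~\ref{lem:dp}, Step~2 finds a cap map for the profile of $\y$. The vector $\y$ is a solution of the corresponding ILP, so Step~3 produces an allocation of at least the optimal welfare.

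There are $2^{\Oh(n\log n)}$ guesses, and each has $2^{\Oh(n\log n)}$ profiles. For each profile, the dynamic program takes $2^{\Oh(n\log n)}$ time. The ILP has at most $4n$ variables and encoding length $\poly(n,m,\log V)$, and by (F1) its objective lies in $[0,nV]$. Binary search with Proposition~\ref{prop:ilp} solves it in $2^{\Oh(n\log n)}\cdot\poly(n,m,\log V)$ time.
\end{proof}

\section{Outlook}

Under ETH, the best possible dependence on the number of agents for welfare-maximizing envy-free allocation under Leontief preferences is $2^{\Theta(n\log n)}$. Unless FPT${}={}$W[1], the number of demand types cannot take the place of the number of agents. Both reductions use the welfare target, so they leave open whether the mere existence of an envy-free allocation can be decided in $2^{o(n\log n)}$ time, or in FPT time parameterized by $\tau$. Our dynamic program also needs exponential space, and we do not know whether the same running time is possible in polynomial space.

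\end{document}
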